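\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\rhon}{\widehat{\rho}}
\newcommand{\taun}{\widehat{\tau}}

\title{Nonsense rank correlations from the ordinary central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
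Spearman's rho and Kendall's tau computed from two independent random walks have a joint Brownian limit, as shown by Xie and Zhu. We give a short proof of this theorem under its original assumptions, including the convergence of all mixed moments. Each mixed moment is an average of expected products of signs, and each product involves a fixed number of times. The ordinary central limit theorem therefore gives the moments, and polynomial approximation gives the law. No functional central limit theorem, tightness estimate, local time or continuity property of path functionals is needed. The proof also allows ties, and applies to some series for which the functional central limit theorem is false. A separate argument recovers the existence of both limiting densities and the failure of conventional rank tests.
\end{abstract}

\section{Introduction}

Two unrelated random walks often appear strongly correlated, however long they are observed. Yule~\cite{yule} found this by experiment, and Phillips~\cite{phillips} explained it through a Brownian limit for the regression statistics. Ernst et al.~\cite{ernst} calculated the variance of the limiting Pearson coefficient.

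Zhu and Xie~\cite{zhuxie} obtain the corresponding limit for distance correlation. Xie and Zhu~\cite{xiezhu} treat Spearman's rho and Kendall's tau. Their main theorem states that the two coefficients converge jointly, with all mixed moments, to occupation functionals of independent Brownian motions. For a single walk, Borga et al.~\cite{borga} describe a related limit of the rank permutation, called the Wiener permuton.

The standard proof of a nonsense-correlation limit first obtains convergence of the whole path from Donsker's theorem, and then shows that the statistic is almost surely a continuous function of the path. A rank correlation, however, is an average of bounded comparisons among two or three observations. This suggests that control of the whole path is unnecessary.

The ideas we use to avoid it are classical. The representation of rank correlations by signs appears in Hoeffding~\cite{hoeffding}. Expanding powers of an occupation integral is the moment method of Kac~\cite{kac}, which Aurzada et al.~\cite{aurzada} use to derive occupation laws without Donsker-type arguments. Cremers and Kadelka~\cite{cremers} and Bogachev and Miftakhov~\cite{bogachev} give general conditions under which finite-dimensional convergence suffices for integral functionals or in spaces of measurable paths. The closest precedent for our argument is the criterion of Bassino et al.~\cite{bassino}, by which expected pattern densities determine the limit of random permutations. Xie and Zhu~\cite[\S\,4.1]{xiezhu} themselves expand the marginal moments of the Brownian limits in signs, in order to represent the densities. Our observation is that the same expansion, made for mixed moments before passing to the limit, proves their limit theorem. No theorem from these papers is assumed below.

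We make three contributions. The main one is a proof of Theorem~1 of \cite{xiezhu} from the one-dimensional central limit theorem. The second is an extension, with the same proof, to series whose finite-dimensional distributions converge to a limit without ties. The third, which is not needed for the other two, is a direct proof that the Brownian limits have densities.

Section~\ref{sec:limit} states the theorem and compares the two methods of proof. Section~\ref{sec:extension} gives the extension, Section~\ref{sec:density} treats densities and tests, and Section~\ref{sec:discussion} discusses the scope of the method. Complete proofs follow in the Supplement at the end of this paper, where Section~\ref{sec:proof-limit} contains the whole proof of the main theorem.

\section{The joint Brownian limit}\label{sec:limit}
\subsection{Model and rank functionals}

Let $X_k=\varepsilon_1+\cdots+\varepsilon_k$ and $Y_k=\eta_1+\cdots+\eta_k$, with $X_0=Y_0=0$. We work under the hypotheses of \cite{xiezhu}.

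\begin{assumption}[Increments]\label{ass:walk}
All the variables $\varepsilon_i$ and $\eta_i$, $i\geq1$, are mutually independent. The $\varepsilon_i$ share one continuous distribution and the $\eta_i$ share a possibly different one. Both distributions have mean zero, and their variances $\sigma_X^2$ and $\sigma_Y^2$ are finite and positive.
\end{assumption}

For $n\geq2$, write $R_k$ for the rank of $X_k$ in $X_1,\ldots,X_n$ and $S_k$ for the rank of $Y_k$ in $Y_1,\ldots,Y_n$. Ties have probability zero. With $\sgn(0)=0$, the sample coefficients are
\begin{align}
\rhon&=\frac{12}{n(n^2-1)}\sum_{k=1}^n\{R_k-(n+1)/2\}\{S_k-(n+1)/2\},\label{eq:rho-sample}\\
\taun&=\frac{2}{n(n-1)}\sum_{1\leq i<j\leq n}\sgn(X_i-X_j)\sgn(Y_i-Y_j).\label{eq:tau-sample}
\end{align}
For a measurable path $f$ on $[0,1]$, put $F_f(x)=\int_0^1I\{f(u)\leq x\}\dd u$. The limits are described by the functionals
\begin{align}
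\mathcal R(f,g)&=12\int_0^1[F_f\{f(t)\}-1/2][F_g\{g(t)\}-1/2]\dd t,\label{eq:R}\\
\mathcal T(f,g)&=\int_0^1\!\int_0^1\sgn\{f(t)-f(u)\}\sgn\{g(t)-g(u)\}\dd t\dd u.\label{eq:T}
\end{align}

\subsection{Convergence through moments}

\begin{theorem}[Xie and Zhu~\cite{xiezhu}]\label{thm:limit}
Suppose that Assumption~\ref{ass:walk} holds. Put $\rho=\mathcal R(W_1,W_2)$ and $\tau=\mathcal T(W_1,W_2)$, where $W_1$ and $W_2$ are independent standard Brownian motions. As $n\to\infty$,
\begin{equation}\label{eq:moments}
\E(\rhon^{\,a}\taun^{\,b})\longrightarrow\E(\rho^a\tau^b)\qquad(a,b=0,1,2,\ldots),
\end{equation}
and
\begin{equation}\label{eq:law}
(\rhon,\taun)\dto(\rho,\tau).
\end{equation}
\end{theorem}

We list the conclusions in the order in which they are proved. Spearman's coefficient averages a product of two signs over three times, and Kendall's averages such a product over two times. Hence $\rhon^{\,a}\taun^{\,b}$ is, up to a constant, an average of sign products involving at most $3a+2b$ times. This number does not grow with $n$, so the ordinary central limit theorem gives \eqref{eq:moments}. The coefficients are bounded, and therefore \eqref{eq:moments} implies \eqref{eq:law}.

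\subsection{Comparison with the function-space argument}

The proofs for \cite{xiezhu} are in a separate supplement, which we have not seen. Their main text sets up the problem through Brownian scaling and functionals of continuous paths. We compare our proof with the function-space argument, which the same authors give in full for distance correlation \cite[Appendix~A]{zhuxie}.

That argument has three ingredients. The first is Donsker's theorem, whose usual proof adds a maximal inequality, a tightness criterion and Prokhorov's theorem to the central limit theorem at fixed times. The second is a bound on the error from polygonal interpolation, or else the use of the Skorokhod topology. The third is continuity of the functionals at almost every pair of Brownian paths. For ranks, writing both functionals in terms of signs reduces the third ingredient to dominated convergence, but the first two remain.

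Our proof keeps only the central limit theorem at fixed times, which is the opening step in the proof of Donsker's theorem. The remainder of all three ingredients is replaced by the expansion of a power and the Weierstrass theorem. A proof through the general criteria in \cite{bassino,bogachev,cremers} would need the same fixed-time calculation, followed by a convergence theorem for random measures or random functions. Here weak convergence is used only in Euclidean space.

\section{Limits under finite-dimensional convergence}\label{sec:extension}

The random-walk structure is used only to identify the limit at finitely many times. The proof therefore gives the following statement. If there are ties, mid-ranks are inserted in \eqref{eq:rho-sample}.

\begin{corollary}\label{cor:general}
Let $(X_k,Y_k)_{k\geq1}$ be any sequence of random pairs, and let $\alpha_n,\beta_n$ be positive constants. Suppose that the finite-dimensional distributions of $(X_{\lceil nt\rceil}/\alpha_n,\,Y_{\lceil nt\rceil}/\beta_n)$, $0<t\leq1$, converge to those of a jointly measurable process $(Z_1,Z_2)$ such that
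$$
\pr\{Z_i(t)=Z_i(u)\}=0\qquad(t\neq u;\ i=1,2).
$$
Then \eqref{eq:moments} and \eqref{eq:law} hold with $\rho=\mathcal R(Z_1,Z_2)$ and $\tau=\mathcal T(Z_1,Z_2)$.
\end{corollary}

In particular, continuity of the increment distributions can be dropped from Assumption~\ref{ass:walk}. For a second example, take the walks of Theorem~\ref{thm:limit} and observe $X_k+e_k$ in place of $X_k$, where the errors $e_k$ are independent standard Cauchy variables. For fixed $t$, the term $n^{-1/2}e_{\lceil nt\rceil}$ tends to zero in probability, so the rank correlations keep their Brownian limit. On the other hand, $n^{-1/2}\max_{k\leq n}|e_k|$ tends to infinity in probability, while $n^{-1/2}\max_{k\leq n}|X_k|$ is bounded in probability. The rescaled observations thus fail the functional central limit theorem, in both the uniform and the Skorokhod topology.

\section{Marginal densities and conventional tests}\label{sec:density}

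The statistical consequences of Theorem~\ref{thm:limit} depend on a regularity property of the limit, which is Proposition~1 of \cite{xiezhu}.

\begin{proposition}[Xie and Zhu~\cite{xiezhu}]\label{prop:density}
Each of the limits $\rho$ and $\tau$ in Theorem~\ref{thm:limit} has an absolutely continuous, symmetric law on $[-1,1]$.
\end{proposition}

Our proof, in Section~\ref{sec:proof-density}, restricts each functional to lines in path space. This is the stratification method of Davydov et al.~\cite{dls}; Davydov and Sun~\cite{davydovsun} study absolute continuity for occupation times. We move $W_1$ in a direction that nearly follows the ordering of $W_2$. Most pairs of times at which $W_1$ is nearly tied then become concordant, and the Cauchy--Schwarz inequality shows that there are enough such pairs. Neither local time nor Malliavin calculus is required.

\begin{corollary}[Xie and Zhu~\cite{xiezhu}]\label{cor:tests}
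Suppose that Assumption~\ref{ass:walk} holds, and let $c_n\geq0$ be possibly random thresholds tending to zero in probability. Then $\pr(|\rhon|>c_n)$ and $\pr(|\taun|>c_n)$ both tend to one.
\end{corollary}

At a fixed level, Spearman's $t$ test and the normal test for Kendall's tau have thresholds of order $n^{-1/2}$ \cite[\S\,5]{xiezhu}. Their probabilities of falsely rejecting independence of the walks therefore tend to one.

\section{Discussion}\label{sec:discussion}

The Brownian limit of the rank correlations rests on two of their properties: they are bounded, and they average a kernel depending on a fixed number of observations. Pearson and distance correlation are ratios of averages of unbounded kernels. A few extreme observations can dominate such averages, so finite-dimensional convergence alone does not determine their limits.

The proof gives no rate in \eqref{eq:law}, because the approximating polynomial is fixed before $n$ increases. It would be useful to know the sharp rate under a third-moment condition, since it governs the accuracy of Brownian critical values in finite samples.

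\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

Besides Fubini's theorem, bounded convergence and the Weierstrass approximation theorem, the proof of Theorem~\ref{thm:limit} uses two textbook facts \cite[\S\S\,27, 29]{billingsley}.
\begin{enumerate}
\item[(A)] A sum of $m$ independent, identically distributed variables with mean zero and variance one, divided by $m^{1/2}$, converges in distribution to $N(0,1)$ as $m\to\infty$.
\item[(B)] If $V_n\dto V$ in $\mathbb R^p$, and a bounded Borel function $\phi$ is almost surely continuous at $V$, then $\E\{\phi(V_n)\}\to\E\{\phi(V)\}$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:proof-limit}

Put $x_n(t)=X_{\lceil nt\rceil}/(\sigma_Xn^{1/2})$ and $y_n(t)=Y_{\lceil nt\rceil}/(\sigma_Yn^{1/2})$, and define
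$$
K_n(t,u,v)=\sgn\{x_n(t)-x_n(u)\}\sgn\{y_n(t)-y_n(v)\}.
$$
Define $K$ in the same way from $(W_1,W_2)$.

\medskip\noindent\emph{Step 1: signs.}
Counting the observations below and above $X_k$ gives
\begin{equation}\label{eq:rank-sign}
R_k-\frac{n+1}2=\frac12\sum_{i=1}^n\sgn(X_k-X_i),
\end{equation}
and likewise for $S_k$. Since $x_n$ and $y_n$ are constant on each interval $((k-1)/n,k/n]$, definitions \eqref{eq:rho-sample} and \eqref{eq:tau-sample} become
\begin{equation}\label{eq:sample-sign}
(1-n^{-2})\rhon=3\int_{[0,1]^3}K_n(t,u,v)\dd t\dd u\dd v,\qquad
(1-n^{-1})\taun=\int_{[0,1]^2}K_n(t,u,u)\dd t\dd u.
\end{equation}
For $t\neq u$ we have $\pr\{W_i(t)=W_i(u)\}=0$. By Fubini's theorem, almost surely
$I\{W_i(u)\leq W_i(t)\}-1/2=\sgn\{W_i(t)-W_i(u)\}/2$ for almost every $(t,u)$. Thus \eqref{eq:R} and \eqref{eq:T} give, almost surely,
\begin{equation}\label{eq:limit-sign}
\rho=3\int_{[0,1]^3}K(t,u,v)\dd t\dd u\dd v,\qquad
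\tau=\int_{[0,1]^2}K(t,u,u)\dd t\dd u.
\end{equation}

\medskip\noindent\emph{Step 2: moments.}
Fix $a,b$, not both zero, and put $d=3a+2b$. Multiplying copies of \eqref{eq:sample-sign} and taking expectations gives
\begin{equation}\label{eq:expansion}
(1-n^{-2})^a(1-n^{-1})^b\E(\rhon^{\,a}\taun^{\,b})
=3^a\int_{[0,1]^d}\E\Bigl\{\prod_{j=1}^aK_n(t_j,u_j,v_j)\prod_{j=a+1}^{a+b}K_n(t_j,u_j,u_j)\Bigr\},
\end{equation}
where the integral is over the $d$ time variables. By \eqref{eq:limit-sign}, the right-hand side with $K$ in place of $K_n$ equals $\E(\rho^a\tau^b)$.

At almost every point of $[0,1]^d$ the times are positive and distinct. Fix such a point, list the times as $s_1<\cdots<s_d$, and put $s_0=0$. The $2d$ increments $x_n(s_l)-x_n(s_{l-1})$ and $y_n(s_l)-y_n(s_{l-1})$ are independent. Each is $n^{-1/2}$ times a sum of $n(s_l-s_{l-1})+O(1)$ standardized steps, so by (A) it converges in distribution to $N(0,s_l-s_{l-1})$. By independence they converge jointly, and summing them gives
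\begin{equation}\label{eq:fdd}
\{x_n(s_l),y_n(s_l)\}_{l\leq d}\dto\{W_1(s_l),W_2(s_l)\}_{l\leq d}.
\end{equation}
The product in \eqref{eq:expansion} is a fixed function of these $2d$ values, bounded by one in absolute value. It is continuous unless two values from the same path coincide, an event of probability zero under the limit law. By (B), the integrand in \eqref{eq:expansion} converges to its counterpart for $K$. Bounded convergence now proves \eqref{eq:moments}.

\medskip\noindent\emph{Step 3: the law.}
By \eqref{eq:sample-sign} and \eqref{eq:limit-sign}, the pairs $(\rhon,\taun)$ and $(\rho,\tau)$ lie in $[-4,4]^2$. Every continuous function $\phi$ on this square is a uniform limit of polynomials. Hence \eqref{eq:moments} implies $\E\{\phi(\rhon,\taun)\}\to\E\{\phi(\rho,\tau)\}$, which is \eqref{eq:law}.\qed

\section{Proof of Corollary~\ref{cor:general}}

Define $x_n,y_n$ with the scales $\alpha_n,\beta_n$, and define $K$ from $(Z_1,Z_2)$. Identity \eqref{eq:rank-sign} holds for mid-ranks, so \eqref{eq:sample-sign} is unchanged. The derivation of \eqref{eq:limit-sign} uses only joint measurability and the absence of ties at fixed distinct times. In Step~2, the analogue of \eqref{eq:fdd} and the absence of ties in the limit are now hypotheses. The rest of Step~2 and all of Step~3 apply as written.\qed

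\section{Proofs of Proposition~\ref{prop:density} and Corollary~\ref{cor:tests}}\label{sec:proof-density}

For a path $f$, write $\Delta f(s,t)=f(s)-f(t)$. In this section, integrals without limits are Lebesgue integrals over $(s,t)\in[0,1]^2$.

\begin{lemma}\label{lem:density}
Let $g$ be a continuous function on $[0,1]$ with $\Delta g\neq0$ almost everywhere. Let $\psi:\mathbb R\to\mathbb R$ be odd, nondecreasing and positive on $(0,\infty)$, and put $\Phi(f)=\int\sgn(\Delta f)\,\psi(\Delta g)$. If $W$ is a standard Brownian motion, then the law of $\Phi(W)$ is absolutely continuous.
\end{lemma}

\begin{proof}
Let $N$ be a Borel set of Lebesgue measure zero, and let $A$ be the event $\{\Phi(W)\in N\}$. Fix $\gamma>0$. By the Weierstrass theorem there is a nonconstant polynomial $h$ with $h(0)=0$ and $|\Delta h-\Delta g|\leq\gamma$ everywhere. Let $\delta$ tend to zero through $1,1/2,1/3,\ldots$, and set
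$$
D_\delta=\delta^{-1}\{\Phi(W+\delta h/\gamma)-\Phi(W-\delta h/\gamma)\}.
$$

\medskip\noindent\emph{Step 1: $D_\delta\to0$ almost surely on $A$.}
The nondegenerate Gaussian variable $\xi=\int_0^1h'\dd W/\int_0^1h'(t)^2\dd t$ satisfies $\cov\{W(t),\xi\}=h(t)\var(\xi)$. It is therefore independent of $W^\circ=W-\xi h$. Fix $W^\circ$ and put $\varphi(\lambda)=\Phi(W^\circ+\lambda h)$. The integrand defining $\varphi$ is nondecreasing in $\lambda$ where $\Delta h\,\Delta g\geq0$, and nonincreasing elsewhere. So $\varphi$ is a difference of bounded nondecreasing functions, and by Lebesgue's theorem it has a finite derivative almost everywhere.

We recall the standard proof that $\varphi'=0$ almost everywhere on $\varphi^{-1}(N)$. For $k=1,2,\ldots$, let $G_k$ consist of those $\lambda$ for which $|\varphi(\mu)-\varphi(\lambda)|\geq|\mu-\lambda|/k$ whenever $|\mu-\lambda|\leq1/k$. These sets cover all points with a nonzero derivative. On the intersection of $G_k$ with an interval of length $1/k$, the function $\varphi$ is injective with a Lipschitz inverse. Lipschitz maps preserve null sets, so each $G_k\cap\varphi^{-1}(N)$ is null.

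Whenever $\varphi'(\xi)$ exists, $D_\delta\to2\varphi'(\xi)/\gamma$. Since $\xi$ has a density and is independent of $W^\circ$, the claim follows from Fubini's theorem.

\medskip\noindent\emph{Step 2: a lower bound for $D_\delta$.}
For real $x,y,z$ with $|y-z|\leq\gamma$,
\begin{equation}\label{eq:sign-bound}
\{\sgn(x+\delta y/\gamma)-\sgn(x-\delta y/\gamma)\}\psi(z)\geq2\psi(\gamma)I(|x|\leq\delta)\{1-2I(|z|\leq2\gamma)\}.
\end{equation}
Indeed, if $|z|>2\gamma$, then $y$ has the sign of $z$ and $|y|>\gamma$. The left-hand side is then nonnegative, and it equals $2|\psi(z)|\geq2\psi(\gamma)$ when $|x|\leq\delta$. Now let $|z|\leq2\gamma$. The left-hand side can be negative only if $yz<0$ and $|x|\leq\delta|y|/\gamma$. In that case $|y|+|z|\leq\gamma$, so $|x|\leq\delta$ and the left-hand side is at least $-2\psi(\gamma)$.

Let $L=\max W-\min W$, the extremes being taken over $[0,1]$. Cover the range of $W$ by $M\leq(L+1)/\delta$ disjoint half-open intervals of length $\delta$, and let $p_i$ be the time spent in the $i$th interval. The Cauchy--Schwarz inequality gives
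$$
\int I(|\Delta W|\leq\delta)\geq\sum_{i=1}^Mp_i^2\geq\frac1M\geq\frac{\delta}{L+1}.
$$
Integrating \eqref{eq:sign-bound} with $(x,y,z)=(\Delta W,\Delta h,\Delta g)$ therefore yields
\begin{equation}\label{eq:lower}
\frac{D_\delta}{2\psi(\gamma)}\geq\frac1{L+1}-2B_\delta,\qquad
B_\delta=\delta^{-1}\int I(|\Delta W|\leq\delta,\ |\Delta g|\leq2\gamma).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
By Step~1 and \eqref{eq:lower}, $(L+1)^{-1}\leq2\liminf_{\delta\to0}B_\delta$ almost surely on $A$. Bounding the normal density gives $\pr\{|\Delta W(s,t)|\leq\delta\}\leq\delta|s-t|^{-1/2}$. Hence, by Fatou's lemma,
$$
\E\Bigl\{\frac{I(A)}{L+1}\Bigr\}\leq2\liminf_{\delta\to0}\E(B_\delta)\leq2\int I(|\Delta g|\leq2\gamma)\,|s-t|^{-1/2}.
$$
The left-hand side does not depend on $\gamma$. The right-hand side tends to zero with $\gamma$, because $|s-t|^{-1/2}$ is integrable and $\Delta g\neq0$ almost everywhere. Since $L$ is finite, $\pr(A)=0$.
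\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Condition on $W_2$. By Fubini's theorem, we may assume that $\Delta W_2\neq0$ almost everywhere. Lemma~\ref{lem:density} with $W=W_1$, $g=W_2$ and $\psi=\sgn$ shows that the conditional law of $\tau$ is absolutely continuous.

For $\rho$, take $g(t)=F_{W_2}\{W_2(t)\}$. A jump of size $p$ in $F_{W_2}$ would make $\Delta W_2$ vanish on a set of measure at least $p^2$, so $F_{W_2}$ is continuous. Thus $g$ is continuous, and its value at a uniform time is uniformly distributed. In particular, $\Delta g\neq0$ almost everywhere. The sign identity preceding \eqref{eq:limit-sign}, followed by an interchange of $s$ and $t$, gives
$$
\rho=6\int\sgn\{\Delta W_1(s,t)\}\{g(s)-1/2\}=3\int\sgn(\Delta W_1)\,\Delta g
$$
almost surely. Lemma~\ref{lem:density} now applies with $\psi(z)=3z$.

Averaging over $W_2$ shows that both unconditional laws are absolutely continuous. Replacing $W_1$ by $-W_1$ in \eqref{eq:limit-sign} proves symmetry. Both laws are carried by $[-1,1]$, by Theorem~\ref{thm:limit} and the bounds $|\rhon|\leq1$ and $|\taun|\leq1$.
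\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
For $c>0$, we have $\pr(|\rhon|\leq c_n)\leq\pr(|\rhon|\leq c)+\pr(c_n>c)$. By Theorem~\ref{thm:limit} and Proposition~\ref{prop:density}, the right-hand side tends to $\pr(|\rho|\leq c)$, which in turn tends to zero with $c$. The same argument applies to $\taun$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aurzada}
F.~Aurzada, L.~D\"oring, and H.~H. Pitters. Occupation times and areas derived from random sampling. arXiv:2406.09886, 2024.

\bibitem{bassino}
F.~Bassino, M.~Bouvel, V.~F\'eray, L.~Gerin, M.~Maazoun, and A.~Pierrot. Universal limits of substitution-closed permutation classes. \emph{J. Eur. Math. Soc.}, 22:3565--3639, 2020.

\bibitem{billingsley}
P.~Billingsley. \emph{Probability and Measure}. Wiley, New York, third edition, 1995.

\bibitem{bogachev}
V.~I. Bogachev and A.~F. Miftakhov. On weak convergence of finite-dimensional and infinite-dimensional distributions of random processes. \emph{Theory Stoch. Process.}, 21:1--11, 2016.

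\bibitem{borga}
J.~Borga, V.~F\'eray, and P.~Winkler. Permutons. arXiv:2611.12104, 2026.

\bibitem{cremers}
H.~Cremers and D.~Kadelka. On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. \emph{Stochastic Process. Appl.}, 21:305--317, 1986.

\bibitem{dls}
Yu.~A. Davydov, M.~A. Lifshits, and N.~V. Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, Providence, 1998.

\bibitem{davydovsun}
Yu.~A. Davydov and X.-G. Sun. On the absolute continuity of distributions for occupation times. \emph{J. Math. Sci.}, 88:13--21, 1998.

\bibitem{ernst}
P.~A. Ernst, L.~A. Shepp, and A.~J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Ann. Statist.}, 45:1789--1809, 2017.

\bibitem{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

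\bibitem{kac}
M.~Kac. On some connections between probability theory and differential and integral equations. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, pages 189--215, 1951.

\bibitem{phillips}
P.~C.~B. Phillips. Understanding spurious regressions in econometrics. \emph{J. Econometrics}, 33:311--340, 1986.

\bibitem{xiezhu}
Z.~Xie and L.~Zhu. Nonsense rank correlations between independent random walks. arXiv:2611.20572, 2026.

\bibitem{yule}
G.~U. Yule. Why do we sometimes get nonsense-correlations between time-series? A study in sampling and the nature of time-series. \emph{J. R. Statist. Soc.}, 89:1--63, 1926.

\bibitem{zhuxie}
L.~Zhu and Z.~Xie. Nonsense nonlinear correlations between independent random walks. arXiv:2611.16614, 2026.

\end{thebibliography}
\end{document}
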